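\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\near}{\mathcal{N}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pnorm}[1]{\left\|#1\right\|_{\Pi}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}

\title{Near-quadratic lower bounds for counting\\ matroid independent sets with a rank oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

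\begin{document}
\maketitle

\begin{abstract}
We show that estimating the number of independent sets of an $n$-element matroid within a factor $e^{\pm\eps}$ requires $\widetilde{\Omega}(n^2/\eps^2)$ queries to a rank oracle, for $2^{-\sqrt n}\le\eps\le1$.
The same bound holds for bases, and for the random cluster model with any fixed $0\le q<1$ and any fixed uniform external field.
All of these bounds are tight up to factors polylogarithmic in $n/\eps$.
Since these distributions can be sampled with $\widetilde O(n)$ queries, counting is quadratically harder than sampling in the rank oracle model.
\end{abstract}

\section{Introduction}

Let $\M$ be a matroid on $[n]$ with rank function $\rk(\cdot)$ and rank $r$.
For $x,y\ge1$, its Tutte polynomial is
\begin{align}\label{eq:tutte}
  T_{\M}(x,y):=\sum_{S\subseteq[n]}(x-1)^{r-\rk(S)}(y-1)^{\abs S-\rk(S)},
\end{align}
where $0^0=1$. Write $q:=(x-1)(y-1)$.
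Up to explicit factors, \eqref{eq:tutte} is the normalising constant of three familiar distributions:
\begin{itemize}
\item uniformly random bases, at $(x,y)=(1,1)$;
\item independent sets $S$ with weight $\lambda^{\abs S}$, at $(x,y)=(1+1/\lambda,1)$;
\item the random cluster model, in which $S$ has weight $q^{-\rk(S)}\lambda^{\abs S}$, at $(x,y)=(1+q/\lambda,1+\lambda)$. For $q=0$ this model is supported on the spanning sets.
\end{itemize}
Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV19} gave polynomial-time sampling and approximate counting algorithms for $q\le1$.
After the mixing time of their chain was determined \cite{CGM21,ALOVV21}, Chen, Guo, Zhang, and Zou \cite{CGZZ24} obtained samplers that run in $\widetilde O(n)$ time for fixed $\lambda$.
They use an independence oracle for independent sets, and a rank oracle for the random cluster model.
Simulated annealing \cite{SVV09,Kol18} turns $\widetilde O(n/\eps^2)$ samples into an estimate of $T_{\M}$, for a total of $\widetilde O(n^2/\eps^2)$ queries.
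Throughout, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(n+1/\eps)$.

We ask whether the rank oracle, which \cite{CGZZ24} need only in order to implement a transition, can be used to save the second factor of $n$.
There are reasons to think that it can.
A rank query to a direct sum probes every summand at once, and returns the sum of the results.
Moreover, the rank of a random subset with independent elements has variance at most $n/4$.
Hence $O(n/\eps^2)$ rank queries estimate its mean within $\pm\eps$, and this mean is, up to sign, the derivative at $q=1$ of the random cluster log-partition function.
Finally, the quadratic cost of annealing has been beaten for several spin systems \cite{AFFGW24,CCLZ26}.

We show that no such saving is possible at any fixed point with $q<1$.
Say that a randomised algorithm \emph{$\eps$-estimates} $T_{\M}(x,y)$ if, for every matroid $\M$ on $[n]$, its output is within $\pm\eps$ of $\ln T_{\M}(x,y)$ with probability at least $2/3$.

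\begin{theorem}\label{thm:main}
Fix $x,y\ge1$ with $(x-1)(y-1)<1$.
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $2^{-\sqrt n}\le\eps\le c\sqrt n$.
Every algorithm that $\eps$-estimates $T_{\M}(x,y)$ with a rank oracle makes at least
\[
  \frac{c\,n^2}{\eps^2\log^{29}(n+1/\eps)}
\]
queries in expectation on some matroid on $[n]$.
This remains true if $\M$ is promised to be a direct sum of matroids on known blocks of size $O(\log(n+1/\eps))$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:lower}. We have not optimised the power of the logarithm.
The condition $q<1$ cannot be relaxed to $q\le1$, since at $q=1$ we have $T_{\M}=(x-1)^ry^n$ and one query suffices.

\begin{remark}\label{rem:linear}
The proof applies to a much stronger oracle.
Suppose that a query lists integers $(c_S)_{S\subseteq[n]}$ with $\sum_S\abs{c_S}\le2^b$, and is answered by $\sum_Sc_S\rk(S)$.
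Under the hypotheses of Theorem~\ref{thm:main}, $\widetilde\Omega\big(n^2/(\eps^2(b+1))\big)$ such queries are needed.
\end{remark}

The main difficulty is that a change in the number of independent sets tends to be visible in the average rank, which is cheap to estimate.
We construct two lists of small modifications of a uniform matroid.
The two lists have the same average rank on \emph{every} set, but different average Tutte polynomials (Lemma~\ref{lem:gadget}).
This identity lets us place the modifications on the edges of an even cycle so that the rank function is a sum of two terms, one for each endpoint.
If two players each hold one endpoint of many random edges, they can then answer a rank query with $O(\log n)$ bits.
The Tutte polynomial does not split in this way, and we show that its logarithm keeps a large variance after any short conversation (Lemma~\ref{lem:cycle}).

The two-player problem on a $4$-cycle is Gap-Hamming, whose linear lower bound is due to Chakrabarti and Regev \cite{CR12}; see \cite{HLPS19} for an information-theoretic proof.
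Our cycles are longer and contain no $2\times2$ rectangle, so the usual embedding of Gap-Hamming is not available, and we argue directly.
The conditioning in our argument comes from direct sum theorems for information \cite{BBCR13,BR14}.
Peeling off coordinates in this way follows the pattern of the XOR lemmas of Yu \cite{Yu22} and of Sawettamalya and Yu \cite{SY25}.
Our blocks are elementary split matroids \cite{BKSYY23}, built on the codes of Graham and Sloane \cite{GS80}.

Oracle lower bounds for counting bases go back to Azar, Broder, and Frieze \cite{ABF94}, whose bound is for deterministic algorithms.
Kolmogorov \cite{Kol18} showed that annealing uses a nearly optimal number of samples, in a model where an algorithm sees only the energy of each sample.
Communication complexity has given lower bounds of order up to $n\log n$ for matroid intersection \cite{Har08,BMNT23}, and finding a basis has quadratic cost when an independence query is charged its size \cite{BHJM26}.
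A continuous analogue of Theorem~\ref{thm:main} is the near-quadratic lower bound for volume estimation by Rademacher and Vempala \cite{RV08}.
We are not aware of a published superlinear bound on the number of rank queries for randomised approximate counting in a matroid.

Combined with the near-linear sampler, Theorem~\ref{thm:main} also limits reductions from counting to sampling that may inspect whole samples and choose their distributions adaptively.

\begin{corollary}\label{cor:reduction}
Let $2^{-\sqrt n}\le\eps\le1$.
Suppose that an algorithm $\eps$-estimates the number of independent sets using at most $Q$ rank queries and at most $R$ exact samples.
Each sample is a weighted independent set of an adaptively chosen minor of $\M$, with adaptively chosen external fields that are at most a fixed constant.
Then $Q+nR=\widetilde\Omega(n^2/\eps^2)$.
\end{corollary}

\begin{proof}
We may assume that $1\le R\le n^2/\eps^2$.
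Take the median of a constant number of runs to raise the success probability to $3/4$, using at most $R'=O(R)$ samples.
Replace each exact sample by a call to the sampler of \cite{CGZZ24} (Proposition~\ref{prop:sampler}) with error $1/(12R')$.
An independence query to a minor costs two rank queries to $\M$.
The new algorithm succeeds with probability at least $2/3$ and makes $\widetilde O(Q+nR)$ queries in expectation.
Now apply Theorem~\ref{thm:main} with $(x,y)=(2,1)$.
\end{proof}

For $\eps\le1$, known algorithms match Theorem~\ref{thm:main} up to logarithmic factors.

\begin{proposition}\label{prop:upper}
Fix $x,y\ge1$ with $(x-1)(y-1)<1$.
For $n\ge2$ and $0<\eps\le1$, one can $\eps$-estimate $T_{\M}(x,y)$ with $O(n^2\eps^{-2}\log^3(n/\eps))$ rank queries in expectation.
\end{proposition}

The short derivation is in Section~\ref{sec:upper}.
Thus the query complexity is $\widetilde\Theta(n^2/\eps^2)$ at every such point, for $2^{-\sqrt n}\le\eps\le1$.
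Our hard instances have rank $\Theta(n)$; for bases of matroids of small rank, faster algorithms are known \cite{AD20}.
Theorem~\ref{thm:main} concerns oracles, and gives no lower bound for explicitly given graphs.
It does show that a subquadratic algorithm for network reliability must use more than the rank function of an arbitrary matroid.

\section{Preliminaries}

\subsection{Matroid}

A function $\rk:2^U\to\mathbb Z$ is the rank function of a matroid on $U$ if and only if
\begin{itemize}
\item $\rk(\varnothing)=0$;
\item $\rk(S+e)-\rk(S)\in\{0,1\}$ for all $S\subseteq U$ and $e\in U$;
\item $\rk(S\cap S')+\rk(S\cup S')\le\rk(S)+\rk(S')$ for all $S,S'\subseteq U$.
\end{itemize}
Here $S+e$ and $S-e$ denote $S\cup\{e\}$ and $S\setminus\{e\}$.
A set $S$ is independent if $\rk(S)=\abs S$, so a rank oracle also serves as an independence oracle.
Under direct sums, rank functions add and Tutte polynomials multiply.
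A \emph{loop} is an element of rank zero, and it contributes a factor $y$ to \eqref{eq:tutte}.

\subsection{Information and rectangles}

All random variables in the lower bound take finitely many values.
Entropy $H$ and mutual information $I$ are measured in nats.
We use the chain rule, and Pinsker's inequality in the following form: the relative entropy of a coin of bias $p$ with respect to a fair coin is at least $2(p-1/2)^2$.

\begin{definition}
A function $\Pi=\Pi(A,B)$ of a random pair $(A,B)$ is \emph{rectangular} if, for each of its values $\pi$, there are sets $\mathcal A_\pi$ and $\mathcal B_\pi$ such that, for every $(a,b)$ in the support of $(A,B)$,
\[
  \Pi(a,b)=\pi\iff a\in\mathcal A_\pi\text{ and }b\in\mathcal B_\pi.
\]
\end{definition}

For a real random variable $U$, let
\[
  \pnorm U^2:=\E\,\Var[U\mid\Pi]=\E\big(U-\E[U\mid\Pi]\big)^2.
\]
Then $\pnorm\cdot$ is a seminorm that vanishes on constants, and $\pnorm U^2\le\Var[U]$.

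\subsection{Sampling and annealing}

The results below are used only for Corollary~\ref{cor:reduction} and Proposition~\ref{prop:upper}.
The error of a sampler is measured in total variation distance.

\begin{proposition}[{\cite[Theorems 1 and 4]{CGZZ24}}]\label{prop:sampler}
Weighted independent sets can be sampled with error $\delta$ using $O((1+\lambda_{\max})\,n\log(n/\delta)\log n)$ independence queries in expectation.
For $0\le q\le1$, the random cluster model can be sampled with error $\delta$ using $O((1+\lambda_{\min}^{-1})\,n\log(n/\delta)\log n)$ rank queries in expectation.
Here $\lambda_{\max}$ and $\lambda_{\min}$ are the largest and smallest external fields.
\end{proposition}

Given positive weights on the elements, give each basis the product of its weights.
The \emph{down-up walk} removes a uniformly random element of the current basis, and completes the remaining set to a basis chosen proportionally to its weight.

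\begin{proposition}[\cite{AOV18,ALOVV21}]\label{prop:mixing}
For a matroid of rank $r$ with positive weights, the down-up walk started at any basis has error at most $\delta$ after $O(r\log(r/\delta))$ steps.
\end{proposition}

\begin{proposition}[\cite{Kol18,HK23}]\label{prop:anneal}
Let $Z(\beta)=\sum_{h=0}^nc_he^{-\beta h}$ with $c_h\ge0$ and $n\ge2$.
Suppose that $\beta_1>0$ and $\Lambda\ge1$ satisfy $\ln(Z(0)/Z(\beta_1))\le\Lambda$.
For $0<\eps\le1/2$, this logarithm can be estimated within $\pm\eps$, with probability at least $3/4$, from an expected $O(\Lambda\eps^{-2}\log n)$ samples of the laws $\Pr[h]\propto c_he^{-\beta h}$ with $\beta\in[0,\beta_1]$.
\end{proposition}

\section{Our lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:main}.
Section~\ref{sec:cycle} contains the two-player bound, which does not involve matroids.
In Section~\ref{sec:gadget} we construct the two lists of modifications.
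In Section~\ref{sec:instance} we assemble them into a random matroid and simulate its rank oracle.
The proof of the theorem closes the section.

\subsection{Estimating a sum over cycles}\label{sec:cycle}

For $t\ge2$, let
\[
  \mathcal C_t:=\{(i,i):i\in\mathbb Z_t\}\cup\{(i,i+1):i\in\mathbb Z_t\}.
\]
This is the edge set of a bipartite cycle of length $2t$.
The \emph{alternating sum} of $f:\mathcal C_t\to\mathbb R$ is $\sum_{i\in\mathbb Z_t}\big(f(i,i)-f(i,i+1)\big)$.
It vanishes for every function of the form $f(a,b)=g(a)+g'(b)$.

\begin{lemma}\label{lem:cycle}
Let $(A_1,B_1),\dots,(A_N,B_N)$ be independent and uniform on $\mathcal C_t$, and let $A=(A_j)_j$ and $B=(B_j)_j$.
Suppose that each of $f_1,\dots,f_N:\mathcal C_t\to\mathbb R$ has alternating sum of absolute value at least $\Delta\ge0$.
Then every rectangular $\Pi=\Pi(A,B)$ satisfies
\[
  \Big\|\sum_{j=1}^Nf_j(A_j,B_j)\Big\|_\Pi^2\ \ge\ \frac{\Delta^2}{16t^2}\Big(N-32t^2H(\Pi)\Big).
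\]
\end{lemma}

\begin{proof}
Write $F_j:=f_j(A_j,B_j)$ and $\Gamma_j:=(\Pi,A_{<j},B_{>j})$. Define
\[
  \delta_j:=\min_{g,g'}\ \E\big(F_j-g(A_j,\Gamma_j)-g'(B_j,\Gamma_j)\big)^2,
\]
where $g$ and $g'$ range over all real functions.

\medskip\noindent\emph{Step 1: the conditional variance is at least $\sum_j\delta_j$.}
For $1\le j\le N+1$, let
\[
  D_j:=\min_{h,h'}\ \E\Big(\sum_{i\ge j}F_i-h(\Pi,A)-h'(\Pi,A_{<j},B_{\ge j})\Big)^2.
\]
Clearly $\|\sum_jF_j\|_\Pi^2\ge D_1$ and $D_{N+1}=0$, so it is enough to show that $D_j\ge\delta_j+D_{j+1}$.
Fix $h,h'$ attaining $D_j$, and put
\[
  U:=F_j-h'(\Pi,A_{<j},B_{\ge j}),\qquad V:=\sum_{i>j}F_i-h(\Pi,A),\qquad G:=(\Pi,A_{\le j},B_{>j}).
\]
If $\mu$ denotes the uniform law on $\mathcal C_t$, then
\[
  \Pr[A=a,B=b,\Pi=\pi]=\mathbf 1[a\in\mathcal A_\pi]\cdot\mathbf 1[b\in\mathcal B_\pi]\cdot\prod_i\mu(a_i,b_i).
\]
Once $\pi$, $a_{\le j}$ and $b_{>j}$ are fixed, the right side is a function of $b_{\le j}$ times a function of $a_{>j}$.
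Hence $B_{\le j}$ and $A_{>j}$ are independent given $G$.
Since $U$ is a function of $(G,B_j)$ and $V$ is a function of $(G,A_{>j})$,
\[
  D_j=\E(U+V)^2\ge\E\,\Var[U+V\mid G]=\E\big(U-\E[U\mid G]\big)^2+\E\big(V-\E[V\mid G]\big)^2.
\]
In the first term, $h'$ is a function of $(B_j,\Gamma_j)$ and $\E[U\mid G]$ is a function of $(A_j,\Gamma_j)$, so this term is at least $\delta_j$.
In the second term, $\E[V\mid G]$ is a function of $(\Pi,A_{<j+1},B_{\ge j+1})$, so this term is at least $D_{j+1}$.

\medskip\noindent\emph{Step 2: the $\Gamma_j$ carry little information.}
Given $A_j$, the variable $B_j$ is independent of $(A_{\ne j},B_{>j})$. Therefore
\[
  I(B_j;\Gamma_j\mid A_j)\le I(B_j;\Pi,A_{\ne j},B_{>j}\mid A_j)=I(B_j;\Pi\mid A,B_{>j}).
\]
By the chain rule, the right sides sum to $I(B;\Pi\mid A)\le H(\Pi)$.
Exchanging $A$ with $B$ and reversing the order of the coordinates gives the same bound for $\sum_jI(A_j;\Gamma_j\mid B_j)$. Thus
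\begin{align}\label{eq:info}
  \sum_{j=1}^N\big(I(B_j;\Gamma_j\mid A_j)+I(A_j;\Gamma_j\mid B_j)\big)\le2H(\Pi).
\end{align}

\medskip\noindent\emph{Step 3: a single coordinate.}
Fix $j$. List the edges in the cyclic order $(0,0),(0,1),(1,1),(1,2),\dots$, and let $(\nu_l)_{l\in\mathbb Z_{2t}}$ be the conditional law of $(A_j,B_j)$ given $\Gamma_j$.
Consecutive edges alternately share their first and their second coordinate.
Given $A_j$, the variable $B_j$ is uniform on two values, and vice versa.
By Pinsker's inequality, the pair of edges $l,l+1$ therefore contributes at least
\[
  \E\,\frac{(\nu_l-\nu_{l+1})^2}{2(\nu_l+\nu_{l+1})}\ \ge\ \frac12\,\E\big(\sqrt{\nu_l}-\sqrt{\nu_{l+1}}\big)^2
\]
to one of $I(B_j;\Gamma_j\mid A_j)$ and $I(A_j;\Gamma_j\mid B_j)$, where $0/0=0$.
Let $\mathcal E_j:=\sum_l(\sqrt{\nu_l}-\sqrt{\nu_{l+1}})^2$.
Then \eqref{eq:info} gives $\sum_j\E\,\mathcal E_j\le4H(\Pi)$.

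Call $j$ \emph{bad} if $\min_l\nu_l<1/(8t)$; this is an event determined by $\Gamma_j$.
Since $\max_l\nu_l\ge1/(2t)$, for bad $j$ the value $\sqrt{\nu_l}$ changes by more than $1/\sqrt{8t}$ along an arc of at most $t$ steps.
By Cauchy--Schwarz, $\mathcal E_j>1/(8t^2)$.
The expected number of bad indices is thus at most $32t^2H(\Pi)$.

Now condition on a value of $\Gamma_j$ for which $j$ is not bad, and take any $g,g'$.
The values $(\xi_l)_l$ of $f_j-g-g'$ on the edges have the same alternating sum as $f_j$.
By Cauchy--Schwarz again,
\[
  \sum_l\nu_l\xi_l^2\ge\frac{\big(\sum_l\abs{\xi_l}\big)^2}{\sum_l1/\nu_l}\ge\frac{\Delta^2}{16t^2}.
\]
So $\delta_j\ge\frac{\Delta^2}{16t^2}\Pr[j\text{ is not bad}]$. Summing over $j$ and using Step 1 finishes the proof.
\end{proof}

\subsection{Gadgets with equal average rank}\label{sec:gadget}

From now on $x,y\ge1$ are fixed with $q<1$.
Let $k,k'\ge2$ be integers such that
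\begin{align}\label{eq:balance}
  (x-1)k\le k',\qquad(y-1)k'\le k,\qquad w:=k+k'\ge32.
\end{align}
Let $W=[w]$, and let $u(S):=\min\{\abs S,k\}$ be the rank function of the uniform matroid of rank $k$ on $W$. Put
\[
  \wt(S):=(x-1)^{k-u(S)}(y-1)^{\abs S-u(S)},\qquad T_0:=\sum_{S\subseteq W}\wt(S),\qquad K:=\binom wk.
\]
The total weight of the sets of size $i$ is largest at $i=k$.
Indeed, passing from $i\le k$ to $i-1$ multiplies it by $(x-1)i/(w-i+1)\le1$, and passing from $i\ge k$ to $i+1$ multiplies it by $(y-1)(w-i)/(i+1)\le1$.
Hence
\begin{align}\label{eq:T0}
  K\le T_0\le2wK.
\end{align}

A \emph{gadget} is a pair $\gamma=(F,\rho)$ with $F\subseteq W$, to be read as the constraint that $F$ has rank at most $\rho$.
Its \emph{deficiency} is the amount by which it lowers the rank:
\begin{align}\label{eq:deficiency}
  d_\gamma(S):=\big(u(S)-\rho-\abs{S\setminus F}\big)_+=\big(\min\{\abs F-\rho-\abs{F\setminus S},\ k-\rho-\abs{S\setminus F}\}\big)_+,
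\end{align}
where $z_+=\max\{z,0\}$. Its \emph{loss} is
\[
  \ell(\gamma):=\sum_{S\subseteq W}\wt(S)\big(1-q^{d_\gamma(S)}\big).
\]

Fix a $k$-set $C\subseteq W$, called the \emph{centre}, and let
\[
  \near(C):=\{S\subseteq W:\abs{C\setminus S}\le1\text{ and }\abs{S\setminus C}\le1\}.
\]
The \emph{gadgets at $C$} are those in the table below, where $e,e'\in C$ and $f,f'\notin C$.
By \eqref{eq:deficiency}, their deficiencies vanish outside $\near(C)$ and take the listed values on $\near(C)$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|cccc}
\text{gadget}&\text{copies}&C&C-e'&C+f'&C-e'+f'\\\hline
(C,\,k-2)&1&2&1&1&1\\
(C,\,k-1)&w-2&1&0&0&0\\
(C-e+f,\,k-1)&1\text{ for each }e,f&0&0&0&\mathbf 1[e=e',f=f']\\\hline
(C-e,\,k-2)&1\text{ for each }e&1&\mathbf 1[e=e']&0&\mathbf 1[e=e']\\
(C+f,\,k-1)&1\text{ for each }f&1&0&\mathbf 1[f=f']&\mathbf 1[f=f']\\
(W,\,k)&kk'-1&0&0&0&0
\end{array}
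\]
With the stated numbers of copies, each half of the table has
\[
  t:=kk'+w-1\le w^2
\]
gadgets. List the upper half as $\sigma_0,\dots,\sigma_{t-1}$ and the lower half as $\tau_0,\dots,\tau_{t-1}$.

\begin{lemma}\label{lem:gadget}
The two lists have the following properties.
\begin{enumerate}
\item For every $S\subseteq W$, we have $\sum_id_{\sigma_i}(S)=\sum_id_{\tau_i}(S)\le w$.
\item $\sum_i\ell(\tau_i)-\sum_i\ell(\sigma_i)=(1-q)^2$.
\item Every gadget at $C$ has loss in $[0,w^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both halves of the table, the four columns sum to $w,1,1,2$. This proves the first item.

For $d\in\{0,1,2\}$ we have $1-q^d=(1-q)d-(1-q)^2\,\mathbf 1[d=2]$.
The terms linear in $d$ cancel between the two lists, by the first item.
Deficiency $2$ occurs exactly once, in the upper half and at the set $C$, and $\wt(C)=1$.
This proves the second item.

Finally, $0\le q<1$ and \eqref{eq:balance} show that a loss is non-negative and at most
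\[
  \sum_{S\in\near(C)}\wt(S)=1+(x-1)k+(y-1)k'+kk'\le(k+1)(k'+1)\le w^2.\qedhere
\]
\end{proof}

Many gadgets can be imposed at once if their centres are far apart.
The next proof combines the constructions of \cite{GS80} and \cite{BKSYY23}.

\begin{lemma}\label{lem:block}
Let $L:=\lfloor K/w^7\rfloor$. There are centres $C_1,\dots,C_L$ such that the families $\near(C_i)$ are pairwise disjoint and the following holds.
For every choice of a gadget $\gamma_i$ at $C_i$ for each $i$, the function
\[
  \rk(S):=u(S)-\sum_{i=1}^Ld_{\gamma_i}(S)
\]
is the rank function of a matroid of rank $k$ on $W$, whose Tutte polynomial at $(x,y)$ is $T_0-\sum_i\ell(\gamma_i)$.
\end{lemma}

\begin{proof}
Take a prime $p\in(w,2w]$, and classify the $k$-subsets of $W$ by their first five power sums modulo $p$.
Some class has at least $K/(2w)^5\ge L$ members, and we take the centres from it.
If distinct members $C,C'$ had $\abs{C\setminus C'}\le5$, then Newton's identities over $\mathbb F_p$ would force $C\setminus C'=C'\setminus C$, which is impossible.
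Hence $\abs{C\cap C'}\le k-6$.
A set $S\in\near(C)\cap\near(C')$ would give $\abs{C\cap C'}\ge\abs{S\cap C}-\abs{S\setminus C'}\ge k-2$, so these families are disjoint.

At most one $d_{\gamma_i}(S)$ is therefore non-zero, and
\[
  \rk(S)=\min_{(F,\rho)}\big(\rho+\abs{S\setminus F}\big),
\]
where the minimum is over $(\varnothing,0)$, $(W,k)$ and $\gamma_1,\dots,\gamma_L$.
The first two rank axioms follow at once.
For submodularity, let $(F,\rho)$ and $(F',\rho')$ attain the minimum for $S$ and $S'$.
If $F\subseteq F'$, then
\[
  \rk(S\cap S')+\rk(S\cup S')\le\rho+\abs{(S\cap S')\setminus F}+\rho'+\abs{(S\cup S')\setminus F'}\le\rk(S)+\rk(S'),
\]
and the case $F'\subseteq F$ is symmetric.
Otherwise the two pairs are gadgets at distinct centres $C,C'$, and neither is $(W,k)$.
Each of $F,F'$ has at most one element outside its centre, so $\abs{F\cap F'}\le k-4\le\rho+\rho'-k$. Then
\[
  \rk(S\cap S')+\rk(S\cup S')\le\abs{S\cap S'}+k\le\abs{F\cap F'}+\abs{S\setminus F}+\abs{S'\setminus F'}+k\le\rk(S)+\rk(S').
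\]

Since $k'\ge2$, the set $W$ lies in no $\near(C_i)$, so the rank is $k$.
A set of deficiency $d$ contributes $\wt(S)q^d$ to \eqref{eq:tutte}.
The formula for the Tutte polynomial follows from the disjointness of the $\near(C_i)$.
\end{proof}

\subsection{The hard instance}\label{sec:instance}

Suppose that $w\le n$. Split $[n]$ into $m:=\lfloor n/w\rfloor$ blocks, each identified with $W$, and make the remaining elements loops.
Every block uses the centres of Lemma~\ref{lem:block}.
A \emph{position} is a block together with one of its centres, so there are $N:=mL$ positions.
For each position $j$, independently draw $(A_j,B_j)$ uniformly from $\mathcal C_t$.
From the two lists at its centre, place the gadget
\[
  \gamma_j:=\begin{cases}\sigma_i&\text{if }(A_j,B_j)=(i,i),\\ \tau_i&\text{if }(A_j,B_j)=(i,i+1).\end{cases}
\]
Let $\M(A,B)$ be the direct sum of the resulting blocks and the loops, and let
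\[
  Y:=\ln T_{\M(A,B)}(x,y).
\]

\begin{lemma}\label{lem:simulate}
For every deterministic algorithm that makes at most $Q$ rank queries to $\M(A,B)$, there is a rectangular $\Pi=\Pi(A,B)$ that determines its output and has $H(\Pi)\le3Q\ln n$.
\end{lemma}

\begin{proof}
Fix a position. For $0\le i\le t$, define the following functions on subsets of its block:
\[
  \psi_i:=\sum_{l<i}(d_{\tau_l}-d_{\sigma_l}),\qquad\text{and, for }i<t,\qquad\varphi_i:=d_{\sigma_i}-\psi_i.
\]
By the first item of Lemma~\ref{lem:gadget}, $\psi_t=\psi_0=0$, so the indices can be read modulo $t$.
The same item gives $\abs{\psi_i}\le w$. By construction,
\[
  \varphi_i+\psi_i=d_{\sigma_i}\qquad\text{and}\qquad\varphi_i+\psi_{i+1}=d_{\tau_i}.
\]
In other words, $d_{\gamma_j}=\varphi_{A_j}+\psi_{B_j}$ at every position $j$.
Summing over positions, the rank of any $S\subseteq[n]$ in $\M(A,B)$ can be written as
\[
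  \rk(S)=\Phi(S,A)-\Psi(S,B),
\]
where $\Psi$ collects the terms $\psi_{B_j}$ and $\Phi$ collects the rest.
The functions $\psi_i$ vanish outside $\near(C)$, so at most one position in each block contributes to $\Psi(S,B)$.
Thus $\Psi(S,B)$ is an integer in $[-n,n]$.

Assume that the algorithm makes exactly $Q$ queries, and let $\Pi$ record $\Phi(S,A)$ and $\Psi(S,B)$ for each queried $S$.
A value $\pi$ determines all queries, all answers and the output.
By induction on the queries, $\Pi(a,b)=\pi$ if and only if $a$ agrees with the recorded values of $\Phi$ and $b$ agrees with those of $\Psi$.
So $\Pi$ is rectangular.
Each record is determined by $\rk(S)$ and $\Psi(S,B)$, and hence takes at most $(n+1)(2n+1)\le n^3$ values.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $\Delta:=(1-q)^2$, and suppose that $w\ge84/\Delta$.
Then $Y$ takes values in an interval of length at most $n$.
Moreover, every rectangular $\Pi$ with $H(\Pi)\le N/(64w^4)$ satisfies
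\[
  \pnorm Y^2\ge\frac{\Delta^2N}{196\,w^6K^2}.
\]
\end{lemma}

\begin{proof}
Write $\ell_j:=\ell(\gamma_j)$.
The total loss in a block lies between $0$ and $Lw^2\le T_0/w^5$.
So the Tutte polynomial of each block lies in $[T_0/2,T_0]$, which gives the first claim.
Let $T_1\in[T_0/2,T_0]$ be its expectation, which is the same for all blocks.
For the $b$-th block, put
\[
  z_b:=\frac1{T_1}\sum_{j\text{ in block }b}(\ell_j-\E\ell_j),\qquad R_b:=\ln(1-z_b)+z_b.
\]
Then $\abs{z_b}\le2/w^5\le1/2$, and hence $\abs{R_b}\le z_b^2$. By Lemma~\ref{lem:block},
\[
  Y=\text{constant}-\sum_bz_b+\sum_bR_b.
\]

Each $\ell_j$ is a function of $(A_j,B_j)$ whose alternating sum is $-\Delta$, by the second item of Lemma~\ref{lem:gadget}.
Since $t\le w^2$, we have $32t^2H(\Pi)\le N/2$, and Lemma~\ref{lem:cycle} gives
\[
  \Big\|\sum_bz_b\Big\|_\Pi\ge\frac{\Delta\sqrt{N/2}}{4tT_1}\ge\frac{\Delta\sqrt N}{6w^2T_1}.
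\]
The $\ell_j$ are independent and have variance at most $w^4$, so
\[
  \Big\|\sum_bR_b\Big\|_\Pi^2\le\sum_b\Var[R_b]\le\sum_b\E z_b^4\le\frac4{w^{10}}\sum_b\E z_b^2\le\frac{4N}{w^6T_1^2}.
\]
By the triangle inequality and $w\ge84/\Delta$,
\[
  \pnorm Y\ge\frac{\sqrt N}{w^2T_1}\Big(\frac\Delta6-\frac2w\Big)\ge\frac{\Delta\sqrt N}{7w^2T_1}.
\]
Finally, $T_1\le2wK$ by \eqref{eq:T0}.
\end{proof}

It remains to choose the block size.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Implicit constants depend only on $x$ and $y$. Let $s:=\log(n+1/\eps)$.

Since $q<1$, there are positive integers $k_0,k_0'$ with $(x-1)k_0\le k_0'$ and $(y-1)k_0'\le k_0$.
Take $k=ik_0$ and $k'=ik_0'$, where $i$ is the largest integer such that
\begin{align}\label{eq:choice}
  w^{15}K\le n/\eps^2.
\end{align}
We have $n/\eps^2\ge c^{-2}$, so a small enough $c$ makes $i$, and thus $w$, larger than any prescribed constant.
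In particular \eqref{eq:balance} holds.
As $K\ge2^i$, we also have $K\ge w^7$ and $w=O(s)=O(\sqrt n)$, so that $w\le n$ for large $n$.
Increasing $i$ by one multiplies $K$ by at most $(2w_0)^{w_0}$, where $w_0=k_0+k_0'$.
By maximality of $i$, we conclude that
\begin{align}\label{eq:sizes}
  K=\Omega\Big(\frac n{\eps^2w^{15}}\Big)\qquad\text{and}\qquad N=\Big\lfloor\frac nw\Big\rfloor\Big\lfloor\frac K{w^7}\Big\rfloor\ge\frac{nK}{4w^8}.
\end{align}

Suppose that an algorithm $\eps$-estimates $T_{\M}(x,y)$ with at most $Q$ queries in expectation on each matroid $\M(a,b)$.
If it is stopped whenever it would exceed $10Q$ queries, it still succeeds with probability at least $2/3-1/10>1/2$.
The median of $O(s)$ such runs fails with probability at most $\eta:=\eps^2/n^2$.
By averaging, we can fix the random bits so that the failure probability on the random matroid $\M(A,B)$ is at most $\eta$.
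Lemma~\ref{lem:simulate} then gives a rectangular $\Pi$ with $H(\Pi)=O(Qs^2)$ that determines the output.

Let $Y'$ be a copy of $Y$ that is conditionally independent of it given $\Pi$.
With probability at least $1-2\eta$, both are within $\eps$ of the output, and $\abs{Y-Y'}\le n$ always. Hence
\[
  \pnorm Y^2=\tfrac12\,\E(Y-Y')^2\le2\eps^2+\eta n^2=3\eps^2.
\]
If we had $H(\Pi)\le N/(64w^4)$, then Lemma~\ref{lem:variance}, \eqref{eq:sizes} and \eqref{eq:choice} would give
\[
  \pnorm Y^2\ge\frac{\Delta^2n}{784\,w^{14}K}\ge\frac{\Delta^2w}{784}\,\eps^2>3\eps^2,
\]
because $w$ is large. This is a contradiction. Therefore
\[
  H(\Pi)>\frac N{64w^4}=\Omega\Big(\frac{n^2}{\eps^2w^{27}}\Big),
\]
and so $Q=\Omega\big(n^2/(\eps^2s^{29})\big)$.
Decreasing $c$ if necessary gives the stated bound.
The blocks are fixed in advance and have size $w=O(s)$, as claimed.
\end{proof}

For Remark~\ref{rem:linear}, only Lemma~\ref{lem:simulate} changes.
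The transcript records $\sum_Sc_S\Phi(S,A)$ and $\sum_Sc_S\Psi(S,B)$.
These are integers of absolute value at most $2^{b+1}n$, so each query adds $O(b+\log n)$ to the entropy.

\begin{remark}
The hard instances are very easy to sample, even locally.
To sample one block exactly, propose $S$ with probability $\wt(S)/T_0$ and accept it with probability $q^{u(S)-\rk(S)}$.
This takes at most two rank queries in expectation.
The subquadratic algorithms of \cite{AFFGW24,CCLZ26} are built on fast marginal samplers, and we see that such samplers alone do not suffice in the oracle model.
\end{remark}

\section{Matching upper bounds}\label{sec:upper}

We derive Proposition~\ref{prop:upper} by the standard annealing argument.
One query gives $r$.
Assign an energy $h(S)\in\{0,\dots,n\}$ to each set as below, and let $c_h$ be the total contribution to \eqref{eq:tutte} of the sets of energy $h$.
In the notation of Proposition~\ref{prop:anneal}, $Z(0)=T_{\M}(x,y)$.

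\begin{itemize}
\item If $y>1$, let $h(S):=n-\abs S$.
The contribution of $S$ is $q^{r-\rk(S)}(y-1)^{\abs S-r}$.
Thus $c_0=(y-1)^{n-r}$ and $Z(0)/c_0\le(1+1/(y-1))^n$.
At parameter $\beta\ge0$ we need the random cluster model with field $(y-1)e^\beta\ge y-1$, to which Proposition~\ref{prop:sampler} applies.

\item If $y=1<x$, let $h(S):=\abs S$.
Then $c_0=(x-1)^r$ and $Z(0)/c_0\le(1+1/(x-1))^n$.
At parameter $\beta\ge0$ we need independent sets with field $e^{-\beta}/(x-1)\le1/(x-1)$, and Proposition~\ref{prop:sampler} applies again.

\item If $x=y=1$, find a basis $B_0$ with $n$ queries and let $h(S):=\abs{S\setminus B_0}$.
Then $c_0=1$ and $Z(0)\le2^n$.
We need bases with fields $\lambda_e=1$ on $B_0$ and $\lambda_e=e^{-\beta}$ elsewhere.
Run the down-up walk on their complements, which are the bases of the dual matroid with weights $\lambda_e^{-1}$.
A step adds a uniformly random $e\notin B$ to the current basis $B$, and removes an element $f$ of the unique circuit of $B+e$ with probability proportional to $\lambda_f^{-1}$.
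To find $f$, order $B+e$ by independent exponential variables of rates $\lambda_f^{-1}$.
The first circuit element is the last element of the shortest prefix whose removal leaves an independent set.
Binary search finds it with $O(\log n)$ queries, and Proposition~\ref{prop:mixing} bounds the number of steps.
\end{itemize}

In each case $c_0$ is known, $Z(0)\le e^\Lambda c_0$ for a known $\Lambda=O(n)$ with $\Lambda\ge1$, and a sample with error $\delta$ costs $O(n\log(n/\delta)\log n)$ queries in expectation.
Let $\beta_1:=\Lambda+\ln(2/\eps)$. Then
\[
  c_0\le Z(\beta_1)\le c_0+e^{-\beta_1}Z(0)\le(1+\eps/2)\,c_0,
\]
so it is enough to estimate $\ln(Z(0)/Z(\beta_1))$ within $\pm\eps/2$.
By Proposition~\ref{prop:anneal}, this takes at most $R=O(n\eps^{-2}\log n)$ exact samples in expectation.
Stop the estimator after $24R$ samples, and supply it with samples of error $\delta=1/(576R)$.
Each of these two changes lowers the success probability by at most $1/24$, so it remains at least $2/3$.
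The expected number of queries is $O(n^2\eps^{-2}\log^3(n/\eps))$, which proves Proposition~\ref{prop:upper}.

\end{document}
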